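\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz-cd}
\usepackage[round]{natbib}

\newcommand\p{\partial}
\newcommand\R{\mathbb{R}}
\newcommand\Lcal{\mathcal{L}}
\newcommand\wt{\widetilde}
\newtheorem{theorem}{Theorem}[section]

\title{Gauge Symmetries of Neural ODEs from the Chain Rule:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many different neural ODEs compute the same function.
Hashimoto, Hirono and Sannai identified this redundancy, at the infinitesimal
level, with spacetime diffeomorphisms that fix the inputs and the outputs.
We give a short proof of their theorem.
Along a trajectory, the gauge transformation law is exactly the linearization
of the ODE, so the correspondence follows from the uniqueness of solutions.
No differential forms are needed.
The proof also gives the inverse of the correspondence, and it covers every
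smooth deformation of the vector field, without assuming in advance that the
deformation comes from a change of coordinates.
\end{abstract}

\section{Introduction}

The function computed by a neural network rarely determines its parameters.
The rescaling of weights in ReLU networks is a familiar example
\citep{neyshabur}, and a recurring question is whether the known symmetries of
an architecture account for all of its redundancy.\footnote{See \citet{zhao}
for a survey.}
In physics, a change of description that no observable can detect is called a
{\it gauge symmetry}.

For neural ODEs \citep{chen}, the question was taken up by \citet{hhs},
hereafter HHS. They regard depth as time and data as space. Their main result,
Theorem~2.1 of that paper, matches the infinitesimal gauge symmetries with the
infinitesimal diffeomorphisms of this spacetime that fix its boundary.
Their argument, the only proof of the theorem known to us, has two stages.
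First, the chain rule gives the transformation law of the vector field.
Second, the output is expressed through the integral of a one-form, whose
variation is computed with Cartan's formula.

We show that the first stage is enough, provided that it is read in both
directions. Restricted to a trajectory, the transformation law is a linear ODE
for the generator of the diffeomorphism. Up to a sign, it is the
{\it sensitivity equation}, which governs the response of the trajectory to a
change of the vector field (Fig.~\ref{fig}). The generator is therefore minus
the response, and it vanishes at the final time exactly when the output does
not move.

\begin{figure}[t]
\centering
\begin{tikzcd}[column sep=3.6cm, row sep=1.1cm]
\epsilon
\arrow[mapsto]{r}{\text{transformation law}}
\arrow[leftrightarrow]{d}
& V=\Lcal_\epsilon F \arrow[leftrightarrow]{d}
\\
u=-\epsilon\circ X
\arrow[mapsto]{r}{\p_s-DF(X)}
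& V\circ X
\end{tikzcd}
\caption{The proof of Theorem~\ref{thm:main}. The vertical arrows read a field
along the trajectories $X$. With the initial condition $u|_{s=0}=0$, the lower
arrow is inverted by solving a linear ODE.}
\label{fig}
\end{figure}

The ingredients are classical. The sensitivity equation is textbook material
\citep{hartman} and is in common use for neural ODEs, for example in
\citet{jaroudi}. The closest earlier idea belongs to fluid mechanics. There, a
displacement of particle paths with fixed endpoints changes the velocity field
by a time derivative plus a Lie bracket, a relation known as the {\it Lin
constraint} \citep{newcomb,bretherton}.\footnote{See \citet[Sec.~1]{hmr} for an
account and for its role in Euler--Poincar\'e reduction.}
Our identity~\eqref{eq:key} is a spacetime form of that relation, and we claim
no novelty for it. Our observation is that it proves the whole theorem.

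This note contributes the following.
\begin{itemize}
\item We prove the theorem of HHS from one chain-rule identity
(Theorem~\ref{thm:main}, Sec.~\ref{sec:main}). The only result we quote is the
fundamental theorem of ODEs.
\item The same lines show that every deformation of the vector field has
exactly one generator fixing the inputs. In HHS, the existence of a generator
is part of the definition of a deformation, and its uniqueness is not
discussed.
\item We note that the argument also applies to finite transformations
(Theorem~\ref{thm:finite}, Sec.~\ref{sec:finite}).
\end{itemize}

\section{Gauge symmetries along trajectories}
\label{sec:main}

We fix the setting, prove the theorem, and then illustrate it with linear
models.

\subsection{Neural ODEs in spacetime}

Let $I=[0,T]$, and let $\Omega_0\subset\R^d$ be any set of inputs.
A neural ODE $\dot x=f(t,x)$ defines the vector field $F=(1,f)$ on the
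spacetime $\R^{d+1}$ with coordinates $(t,x)$.
Following HHS, we allow a general time component. Thus $F=(F^0,f)$ is a smooth
vector field on an open subset of spacetime, and the trajectory of an input
$z\in\Omega_0$ solves
\begin{equation}
\p_sX(s,z)=F(X(s,z)),\qquad X(0,z)=(0,z).
\label{eq:node}
\end{equation}
Each trajectory is assumed to exist for $s\in I$. Its clock $t(s)=X^0(s,z)$ is
assumed to be a reparametrization of $I$, meaning that $t(T)=T$ and
$dt/ds=F^0>0$. The input-output relation is $z\mapsto X(T,z)$.
The support of the neural ODE and its boundary are
\[
\Omega=X(I\times\Omega_0),\qquad
\p\Omega=\Sigma_0\cup\Sigma_T,\qquad
\text{where }\Sigma_s=X(\{s\}\times\Omega_0).
\]
A map on a subset of Euclidean space is called smooth if it extends smoothly to
a neighborhood. A vector field on $\Omega$ is a smooth map
$\Omega\to\R^{d+1}$, and $D$ denotes the Jacobian in $(t,x)$.

We use the fundamental theorem of ODEs \citep[Chs.~II and~V]{hartman}:
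{\it if the right-hand side of an ODE is smooth in time, state and parameters,
then each initial value problem has a unique maximal solution. As a function of
time, initial data and parameters, this solution has an open domain and is
smooth.}

In particular, $X:I\times\Omega_0\to\Omega$ is smooth. It also has a smooth
inverse, obtained by running the ODE backward. Indeed, along a trajectory we
have $dx/dt=f/F^0$ and $ds/dt=1/F^0$. If $y$ denotes the solution of the first
of these equations with $y(t)=x$, then
\begin{equation}
X^{-1}(t,x)=\left(\int_0^t\frac{d\tau}{F^0(\tau,y(\tau))},\ y(0)\right),
\label{eq:inverse}
\end{equation}
and the right-hand side is defined and smooth near $\Omega$ by the same
theorem.

\subsection{The gauge transformation law is the sensitivity equation}

An {\it infinitesimal deformation} of the neural ODE is a change
$F\mapsto F+\lambda V$, taken to first order in $\lambda$, where $V$ is a
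vector field on $\Omega$. Let $X_\lambda$ be the trajectories of $F+\lambda V$,
and let $\delta X=\p_\lambda X_\lambda|_{\lambda=0}$, which is smooth in
$(s,z)$. Differentiating their equation in $\lambda$ shows that $\delta X$ is
the solution $u$ of the sensitivity equation
\begin{equation}
\p_su-DF(X)\,u=V\circ X,\qquad u(0,z)=0.
\label{eq:sens}
\end{equation}
The deformation leaves the input-output relation unchanged if
$\delta X(T,z)=0$ for all $z\in\Omega_0$. Since the deformed system is to be a
neural ODE, its clock $t+\lambda\,\delta X^0$ is required to be increasing.

An {\it infinitesimal diffeomorphism} $\Omega\to\R^{d+1}$ is a map
$p\mapsto p+\lambda\epsilon(p)$, again taken to first order, where $\epsilon$
is a vector field on $\Omega$. In the sign convention of HHS, it replaces $X$
by $X-\lambda\,\epsilon\circ X$, and the deformation assigned to it is
\[
\Lcal_\epsilon F\coloneqq DF\,\epsilon-D\epsilon\,F .
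\]
It preserves the boundary if $\epsilon=0$ on $\p\Omega$, which is the meaning
used in their proof. It preserves the monotonicity of $t(s)$ if the clock
$t-\lambda\,\epsilon^0\circ X$ is increasing.\footnote{Both conditions on
clocks are meant for each input and all sufficiently small $|\lambda|$. They
hold automatically when $dt/ds>0$, since $I$ is compact. We keep them to match
the original statement.}

\begin{theorem}[Hashimoto, Hirono and Sannai]
\label{thm:main}
The assignment $\epsilon\mapsto\Lcal_\epsilon F$ is a bijection from the
infinitesimal diffeomorphisms $\Omega\to\R^{d+1}$ preserving $\p\Omega$ and the
monotonicity of $t(s)$ onto the infinitesimal deformations of
Eq.~\eqref{eq:node} leaving the input-output relation unchanged.
\end{theorem}

\begin{proof}
Let $\epsilon$ and $V$ be any vector fields on $\Omega$, and put
$u=-\epsilon\circ X$. Since $\p_sX=F(X)$, the chain rule gives
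\begin{equation}
\p_su-DF(X)\,u=(-D\epsilon\,F+DF\,\epsilon)\circ X=(\Lcal_\epsilon F)\circ X .
\label{eq:key}
\end{equation}
Compare this with Eq.~\eqref{eq:sens}, whose only solution is $\delta X$:
\begin{equation}
\Lcal_\epsilon F=V\ \text{ and }\ \epsilon|_{\Sigma_0}=0
\quad\Longleftrightarrow\quad
\epsilon\circ X=-\delta X .
\label{eq:iff}
\end{equation}
Hence each $V$ equals $\Lcal_\epsilon F$ for exactly one $\epsilon$ vanishing
on $\Sigma_0$, namely $\epsilon=-\delta X\circ X^{-1}$.
At $s=T$, the equation $\epsilon\circ X=-\delta X$ says that $\epsilon$
vanishes on $\Sigma_T$ if and only if the outputs are unchanged.
Its time component says that the two deformed clocks coincide, so the
monotonicity conditions agree as well.
\end{proof}

The inverse~\eqref{eq:inverse}, and with it the condition $F^0>0$, was used
only to produce a generator for an arbitrary $V$. HHS admit only deformations
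that are given by a generator fixing the inputs. For that class,
Eq.~\eqref{eq:inverse} can be dropped: the generator exists by definition, and
Eq.~\eqref{eq:iff} determines it because $X$ maps onto $\Omega$. Their
statement therefore holds, by the same proof, even if $t(s)$ is invertible
without having a smooth inverse.

As a special case, take an ordinary neural ODE, with $F^0=1$. The time
component of Eq.~\eqref{eq:key} becomes
$\p_s(\epsilon^0\circ X)=-V^0\circ X$. As $\epsilon$ vanishes on $\Sigma_0$, we
have $V^0=0$ if and only if $\epsilon^0=0$. The gauge symmetries that keep the
form $\dot x=f(t,x)$ thus correspond exactly to the {\it spatial}
diffeomorphisms fixing the boundary.

\subsection{The linear case}

Let $F=(1,\,w(t)x+b(t))$ with smooth weights and biases, and deform them by
$V=(0,\,\delta w(t)\,x+\delta b(t))$. For an affine generator
$\epsilon=(0,\,g(t)x+c(t))$, the equation $\Lcal_\epsilon F=V$ holds if
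\begin{equation}
\delta w=wg-gw-\dot g,\qquad \delta b=wc-gb-\dot c .
\label{eq:linear}
\end{equation}
This is the infinitesimal form of the weight transformation given by HHS.
It is also a linear ODE for $(g,c)$, which we can solve with $g(0)=0$ and
$c(0)=0$ for any $(\delta w,\delta b)$. By Eq.~\eqref{eq:iff}, the resulting
$\epsilon$ is the only generator of $V$ that fixes the inputs.

Suppose that $\Omega_0$ has an interior point. Then so does the set of outputs,
because the input-output map is affine and invertible. Hence $\epsilon$
vanishes on $\Sigma_T$ exactly when $g(T)=0$ and $c(T)=0$. The
transformations~\eqref{eq:linear}, with $g$ and $c$ vanishing at both ends,
therefore exhaust the infinitesimal redundancy of the weights and biases.

\section{Finite redundancy as a spacetime diffeomorphism}
\label{sec:finite}

Two neural ODEs need not be close for the argument to apply. One uses
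uniqueness for Eq.~\eqref{eq:node} itself, in place of its linearization. The
result is a form of the classical rectification of vector fields
\citep{arnold}.\footnote{Conjugation of flows has also been used to design
architectures \citep{bizzi}.}

\begin{theorem}
\label{thm:finite}
Let $F$ and $\wt F$ be neural ODEs with the same $I$ and $\Omega_0$, and with
supports $\Omega$ and $\wt\Omega$. Exactly one smooth map
$\psi:\wt\Omega\to\Omega$ satisfies $D\psi\,\wt F=F\circ\psi$ and
$\psi|_{\Sigma_0}=\mathrm{id}$, and it is a diffeomorphism. The two neural ODEs
have the same input-output relation if and only if $\psi$ fixes $\p\wt\Omega$
pointwise.
\end{theorem}

\begin{proof}
Let $\wt X$ be the trajectories of $\wt F$. By the chain rule,
$\p_s(\psi\circ\wt X)=(D\psi\,\wt F)\circ\wt X$. The two conditions on $\psi$
therefore say exactly that $\psi\circ\wt X$ solves Eq.~\eqref{eq:node}, that
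is, $\psi\circ\wt X=X$. Thus $\psi=X\circ\wt X^{-1}$, with smooth inverse
$\wt X\circ X^{-1}$. Setting $s=T$ in $\psi\circ\wt X=X$ gives the last claim.
\end{proof}

\section{Conclusions}

The correspondence of HHS between gauge symmetries and spacetime
diffeomorphisms is the uniqueness of solutions of the sensitivity equation,
written in spacetime coordinates. The generator of a deformation is minus the
displacement of the trajectories, so it can be computed by forward sensitivity
analysis. Like the original theorem, our statements concern smooth vector
fields on the support of the model. Which of these deformations can be realized
by the weights of a given nonlinear architecture is a separate question.

\section{Impact statement}

This note simplifies the proof of a theoretical result. It involves no data or
trained models, and we foresee no direct societal consequences.

\end{document}
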